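# EXACT CONVERGENCE RATES FOR THE ROBUST KNOWLEDGE GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust knowledge gradient (RKG) policy allocates simulations for a decision-maker who will implement the alternative with the highest posterior lower confidence bound. It is known to measure every alternative infinitely often. We replace this guarantee by exact rates, for a fixed number of alternatives and any fixed positive risk aversion. When the best alternative is unique, each inferior one receives asymptotically an explicit multiple of $\sqrt{\log N}$ of the first $N$ replications, under any nonsingular normal prior. For independent normal priors and a common known noise variance, we find the exact exponent of the error probability at distinct means, and show that the Bayesian loss is asymptotic to an explicit multiple of $1/\log N$. In the same model, a different look-ahead gives a closed-form policy whose loss is of order $N^{-1/2}$ and within $O(1/N)$ of the optimum.

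## 1 INTRODUCTION

Suppose that a manager has to commit to one of several designs and can test them in a simulator beforehand. If a mistake is costly, she may favor a design whose value is well established over one that looks slightly better on little evidence. Each replication can then serve two purposes. It may reveal a better design, or it may confirm the value of the current favorite. A ranking and selection (R&S) policy for this manager must divide its budget between the two.

Ryzhov, Defourny, and Powell (2012) modeled this situation using robust optimization. Their RKG policy chooses the replication with the largest expected effect on the value of the robust decision. Their convergence theorem (Theorem 2 of that paper) states that RKG almost surely measures every alternative infinitely often, but gives no rate. Defourny, Ryzhov, and Powell (2015) carried the robust objective over to linear programs with blended measurements. Picheny et al. (2013) proposed a related quantile criterion for noisy computer experiments. We know of no rate for RKG.

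More is known in the risk-neutral case. Frazier, Powell, and Dayanik (2008, 2009) proved that the knowledge gradient (KG) policy is consistent. The work closest to ours is Ryzhov (2016), which showed that KG gives each alternative a positive limiting share of the budget, while expected improvement measures inferior alternatives at a logarithmic rate. Li and Gao (2022) added finite-time bounds for KG. For Bernoulli observations, Komiyama et al. (2021) showed that the optimal Bayesian opportunity cost is of order $1/N$. As in Lai (1987), that loss is governed by near ties.

A separate line of work studies procedures that neglect an alternative after unlucky observations. Wu and Zhou (2018) used such events to bound error probabilities from below. Li, Fan, and Hong (2023) described greedy sampling through boundary crossings, and Zhou, Li, and Wang (2026) showed that greedy Bernoulli bandit policies settle on one arm even under ties. We borrow the boundary-crossing view. RKG differs from a greedy policy in that it never abandons an alternative, and its boundary moves with the budget.

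This paper strengthens the convergence theorem for RKG in four steps. Theorem 1 gives the exact sampling rates when the best alternative is unique, and allows correlated priors and unequal noise. The other results assume independent normal priors and a common known noise variance. Theorem 2 gives the exact error exponent at distinct means. Theorem 3 gives the exact Bayesian loss, which is of order $1/\log N$, so RKG needs a budget exponential in the inverse of the desired loss. Theorem 4 shows that a modified look-ahead keeps the convergence guarantee and is optimal for the robust objective up to $O(1/N)$.

## 2 ROBUST RANKING AND SELECTION

There are $M\ge2$ alternatives with independent values $\mu_x\sim\mathcal N(\theta_x^0,(\sigma_x^0)^2)$, where $0<\sigma_x^0<\infty$. Let $p_x$ be the prior density of $\mu_x$. The $k$th replication of $x$ returns $\mu_x+\sigma_\varepsilon\xi_{x,k}$, where the $\xi_{x,k}$ are standard normal and independent of each other and of $\mu$. We write $P_\mu$ for probability given $\mu$.

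After $n$ replications, $x$ has been measured $N_x^n$ times and has posterior mean $\theta_x^n$ and standard deviation $\sigma_x^n$. Fix a risk-aversion parameter $\alpha>0$ and put
$$v_x^n=\theta_x^n-\alpha\sigma_x^n,\qquad V^n=\max_xv_x^n,\qquad g_x^n=\max_{y\ne x}v_y^n-v_x^n .$$
An alternative attaining $V^n$ is a *leader*. The implementation decision $I^N$ is the leader at time $N$. All ties are broken by smallest index.

The objective of Ryzhov et al. (2012) is to maximize $\mathbb EV^N$. We measure a policy by its *robust loss* $R_N$ and its *opportunity cost* $L_N$:
$$L_N=\mathbb E\big[\max_x\mu_x-\mu_{I^N}\big],\qquad R_N=\mathbb E\big[\max_x\mu_x-V^N\big]=L_N+\alpha\,\mathbb E\sigma^N_{I^N}.\tag{1}$$
At time $n$, RKG measures the alternative that maximizes
$$\nu_x^n=\mathbb E^n\big[V^{n+1}-V^n\mid x\text{ is measured}\big],\tag{2}$$
where $\mathbb E^n$ is the posterior predictive expectation.

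In all proofs we rescale so that $\sigma_\varepsilon=1$. After $k$ replications of $x$, its precision is $t=t_x(k)=(\sigma_x^0)^{-2}+k$. Its posterior mean $\theta_x(k)$ and robust value $v_x(k)$ satisfy
$$v_x(k)=\theta_x(k)-\frac{\alpha}{\sqrt t}=\mu_x+\frac{r_x+S_x(k)-\alpha\sqrt t}{t},\tag{3}$$
where $S_x(k)=\sum_{i\le k}\xi_{x,i}$ and $r_x=t_x(0)(\theta_x^0-\mu_x)$.

Let $Z$ be standard normal, with density $\phi$ and cdf $\Phi$, and let $f(z)=\mathbb E(Z+z)^+$. One more replication changes the robust value by $d+sZ$ in predictive law, where
$$s=s(t)=\frac1{\sqrt{t(t+1)}},\qquad d=d(t)=\frac\alpha{\sqrt t}-\frac\alpha{\sqrt{t+1}}\le\alpha s .$$
With $g=g_x^n$, it follows that
$$\nu_x^n=\begin{cases}s\,f((d-g)/s),&g\ge0,\\ d+s\,f((g-d)/s),&g\le0.\end{cases}\tag{4}$$
The function $f$ is increasing. Since $P(z+1\le Z\le z+2)\le f(-z)=\phi(z)-z\Phi(-z)$, we have
$$\phi(z+2)\le f(-z)\le\phi(z),\qquad z\ge0.\tag{5}$$

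The letters $c,C$ denote positive constants that may change between occurrences and never depend on $n$ or $N$. Define the *deficit* of $x$ by $z_x^n=(V^n-v_x^n)/s$. By (4) and (5),
$$\begin{aligned}&\nu_x^n\le C/t&&\text{for every }x,\\&\nu_x^n\ge d\ge ct^{-3/2}&&\text{for a leader},\\&s\,\phi(z_x^n+2)\le\nu_x^n\le s\,f(\alpha-z_x^n)&&\text{for any other }x.\end{aligned}\tag{6}$$

We also use two standard bounds for a standard normal random walk $S$ and $\eta>0$:
$$P\big(\exists k:S(k)\ge u+\eta k\big)\le e^{-2u\eta},\qquad P\Big(\sup_{k\ge\ell}\frac{|S(k)|}k\ge\eta\Big)\le\frac1{\ell\eta^2}.\tag{7}$$
They are the maximal inequalities for the martingale $e^{2\eta S(k)-2\eta^2k}$ and the reverse martingale $S(k)/k$.

## 3 HOW RKG ALLOCATES THE SIMULATION BUDGET

By (6), measuring the leader earns at least order $t^{-3/2}$ simply by narrowing its confidence interval. The value of measuring a rival decays like a normal tail in its deficit. This imbalance determines the allocation, even in a more general model than that of Section 2.

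**Theorem 1** Let RKG be defined by (2) for a normal prior with any positive definite covariance $\Sigma^0$ and assumed noise variances $\lambda_x^2>0$. Let the outputs of each $x$ be any sequence whose averages converge to $\mu_x$. Then every alternative is measured infinitely often. If $\mu$ has a unique maximizer $b$, then for every $\alpha>0$,
$$\lim_{n\to\infty}\frac{N_x^n}{\sqrt{3\log n}}=\frac{\lambda_x}{\mu_b-\mu_x},\qquad x\ne b.$$

*Proof:* The first part adapts the argument of Frazier et al. (2009). The second compares the decay of the indices, as in Ryzhov (2016). We mostly suppress $n$.

Let $Q=(\Sigma^0)^{-1}$ and $\Lambda=\operatorname{diag}(N_x/\lambda_x^2)$. Let $\bar W$ be the bounded vector of sample means, with zero entries for unmeasured alternatives. The posterior covariance is $\Sigma=(Q+\Lambda)^{-1}$, and the posterior mean minimizes
$$(\theta-\theta^0)^\top Q(\theta-\theta^0)+(\theta-\bar W)^\top\Lambda(\theta-\bar W).$$
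Comparison with $\theta=\bar W$ shows that $\theta^n$ and $N_x(\theta_x^n-\bar W_x)^2$ are bounded. Moreover,
$$\nu_x=\mathbb E\max_y\,(v_y+d_{xy}+s_{xy}Z)-V,$$
where
$$s_{xy}=\frac{\Sigma_{xy}}{\sqrt{\lambda_x^2+\Sigma_{xx}}},\qquad d_{xy}=\alpha\sqrt{\Sigma_{yy}}-\alpha\sqrt{\Sigma_{yy}-s_{xy}^2}.$$
Note that $0\le d_{xy}\le\alpha\min\{|s_{xy}|,\ s_{xy}^2/\sqrt{\Sigma_{yy}}\}$.

Some $y$ is measured infinitely often. For each such $y$ we have $\Sigma_{yy}\le\lambda_y^2/N_y\to0$, so row $y$ of $\Sigma$ tends to zero and $\nu_y\to0$. Suppose that $x$ is measured finitely often. Then $\Sigma_{xx}\ge1/(Q+\Lambda)_{xx}\ge c$, so $s_{xx}\ge c$, whereas $s_{xy}\to0$. For large $n$ and any leader $\ell$, some $w\in\{x,y\}$ therefore has $|s_{xw}-s_{x\ell}|\ge c$. Hence
$$\nu_x\ge\mathbb E\big(v_w-v_\ell+(s_{xw}-s_{x\ell})Z\big)^+\ge\mathbb E(cZ-C)^+>0.$$
Eventually $x$ is preferred to $y$ at every step, a contradiction. Thus all counts diverge and $v^n\to\mu$.

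The identity $\Sigma=\Lambda^{-1}-\Lambda^{-1}(\Sigma^0+\Lambda^{-1})^{-1}\Lambda^{-1}$ now gives
$$\Sigma_{xx}\sim\lambda_x^2/N_x,\qquad s_{xx}\sim\lambda_x/N_x,\qquad s_{xy}=O\big(1/(N_xN_y)\big)\quad(y\ne x).$$
For large $n$ the leader is $b$. Then $\nu_x=d_{xb}+\gamma_x$, where $\gamma_x$ lies between the largest and the sum of the terms
$$\mathbb E\big(v_y-v_b+d_{xy}-d_{xb}+(s_{xy}-s_{xb})Z\big)^+,\qquad y\ne b.$$
The intercepts tend to $\mu_y-\mu_b<0$. For $x\ne b$, the slope is asymptotic to $\lambda_x/N_x$ when $y=x$, and is $o(1/N_x)$ otherwise. By (5),
$$-\log\gamma_x\sim\frac{(\mu_b-\mu_x)^2N_x^2}{2\lambda_x^2},\qquad x\ne b.\tag{8}$$
Similarly $\gamma_b\le e^{-cN_b^2}$, so $\nu_b\sim d_{bb}\sim\frac12\alpha\lambda_bN_b^{-3/2}$. For $x\ne b$ we have $d_{xb}=O(N_x^{-2}N_b^{-3/2})=o(\nu_b)$.

If $x\ne b$ is measured at a large time $n$, then $\gamma_x\ge\nu_b/2\ge cn^{-3/2}$. Applying (8) at the most recent measurement of $x$ gives the required upper limit. In particular, $N_b^n\sim n$. At the most recent measurement of $b$ before time $n$, we thus have $\gamma_x\le\nu_b\le Cn^{-3/2}$, and (8) gives the lower limit. □

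The limit does not involve $\alpha$. Any positive risk aversion reduces the linear sampling rates of KG to order $\sqrt{\log n}$.

## 4 THE COST OF THE RKG ALLOCATION

We return to the model of Section 2. Theorem 1 does not determine the loss of RKG, which arises on the rare paths where the wrong alternative holds the lead. We first describe those paths. Throughout this section the policy is RKG, $N$ is sufficiently large, and
$$a=\sqrt{3\log N}.$$
In Lemmas 1 and 2, the constants and the threshold for $N$ depend only on $M$, $\alpha$ and the prior.

**Lemma 1** If $x$ is measured at a time $n<N$, then $z_x^n\le a+\alpha+1$.

*Proof:* By (6), a leader has index at least $cN^{-3/2}=ce^{-a^2/2}$. A larger deficit than stated would give $\nu_x^n\le C\phi(a+1)\le Ce^{-a}e^{-a^2/2}$, which is smaller. □

Call $\mu$ *regular* if $\max_y|\mu_y|\le\sqrt a$ and its components are at least $a^{-3}$ apart. Let $K=a^{12}$, and let $A_N$ be the event that $|S_y(k)|\le k^{2/3}/2$ for all $y$ and all $k\ge K$. A union bound gives $P(A_N^c)\le e^{-a^3}$. For regular $\mu$, on $A_N$, (3) implies
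$$|v_y(k)-\mu_y|\le k^{-1/3}\le a^{-4},\qquad k\ge K.\tag{9}$$

Let $J$ be the alternative measured most often by time $N$, and let $n^*<N$ be the time of its last measurement. With $t=t_x(k)$, define
$$h_{xb}(k)=\frac{\mu_b-v_x(k)}{s(t)}=\sqrt{1+1/t}\,\Big[\alpha\sqrt t-S_x(k)-r_x-(\mu_x-\mu_b)t\Big].\tag{10}$$

**Lemma 2** For regular $\mu$, on $A_N$, each $x\ne J$ satisfies one of the following:

(i) $N_x^{n^*}\ge K$ and $\mu_x<\mu_J$;

(ii) $N_x^{n^*}<K$ and $h_{xJ}(N_x^{n^*})\ge a-4$.

*Proof:* Work at time $n^*$. The count of $J$ is at least $N/M-1$, so all indices are at most $\nu_J\le C/N$. By (6), any leader $\ell$ has count at least $cN^{2/3}\ge K$. Lemma 1 gives $v_\ell-v_J\le Ca/N$, so $|\mu_\ell-\mu_J|<a^{-3}$ by (9). Thus $J$ is the only leader.

If $x\ne J$ has count at least $K$, then regularity and (9) give $\mu_x<\mu_J$ and $v_J-v_x\ge a^{-3}/2$. Otherwise (6) gives
$$ca^{-12}\phi(z_x+2)\le\nu_x\le\nu_J.\tag{11}$$
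Since $\nu_J\le C/N$, this forces $z_x\ge1$, so $v_J-v_x\ge ca^{-12}$.

We have shown that $g_J\le-ca^{-12}$. By (4) and (5), $\nu_J\le CN^{-3/2}$. Substituting this sharper bound in (11) gives $z_x\ge a-3$ whenever the count of $x$ is below $K$. Finally, $|v_J-\mu_J|\le CN^{-1/3}$, so $h_{xJ}\ge z_x-Ca^{12}N^{-1/3}\ge a-4$. □

**Theorem 2** Let $\mu$ have distinct components. Let $x$ be the best alternative and $\Delta$ its margin over the second best. Under RKG,
$$\lim_{N\to\infty}\frac{\log P_\mu(I^N\ne x)}{\sqrt{\log N}}=-\frac{2\sqrt3\,\Delta}{\sigma_\varepsilon}.$$

*Proof:* Let $b$ be the second best. For large $N$, $\mu$ is regular. On $A_N\cap\{I^N\ne x\}$ there are two cases.

- If $J\ne x$, Lemma 2 gives $h_{xb}(k)\ge h_{xJ}(k)\ge a-4$ for some $k<K$.
- If $J=x$ and $I^N=y$, then (9) gives $k':=N_y^N<K$ and $h_{yx}(k')\le1$. Lemma 2 gives $h_{yx}(k)\ge a-4$ for some $k<k'$.

If $k\le\sqrt a$, either case requires a random walk to reach $-ca$ within $\sqrt a$ steps. This has probability at most $e^{-ca^{3/2}}$. If $k>\sqrt a$, then for any fixed $\eta\in(0,1)$ and large $N$, (10) shows that the two cases imply, respectively,
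$$-S_x(k)\ge(1-\eta)(a+\Delta k),\qquad S_y(k')-S_y(k)\ge(1-\eta)\big(a+\Delta(k'-k)\big).$$
By (7) and a union bound over $y$ and $k$, these events have total probability at most $CKe^{-2(1-\eta)^2\Delta a}$. Letting $\eta\downarrow0$ proves the upper bound.

For the lower bound we change measure, following Lai and Robbins (1985). Obtain $\mu'$ from $\mu$ by lowering $\mu_x$ to $\mu_b-\Delta$. By Theorem 1, $P_{\mu'}$-almost surely $I^N=b$ eventually and $N_x^N\sim a/\Delta$. Let $\ell_N$ be the log-likelihood ratio of $\mu'$ to $\mu$ at time $N$. It is the sum of the first $N_x^N$ terms of an i.i.d. sequence with $P_{\mu'}$-mean $2\Delta^2$, so $\ell_N/a\to2\Delta$ almost surely under $P_{\mu'}$. Therefore
$$P_\mu(I^N=b)\ge e^{-(2\Delta+\eta)a}\,P_{\mu'}\big(I^N=b,\ \ell_N\le(2\Delta+\eta)a\big),$$
and the last probability tends to one. □

We next average over the prior. The gaps that matter are of order $1/a$, a range that Theorem 2 does not cover. Fix $x$ and the vector $\mu_{-x}$ of the other values. For $b\ne x$ and $\delta\ge0$, let $P_\delta$ be the law with $\mu_x=\mu_b+\delta/a$.

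Put $m=\lceil a^3\rceil$, and let $F_w$ be the event that $N_y^m\le2a$ for every $y\ne w$. The next lemma says that one of two nearly tied alternatives takes over the budget early.

**Lemma 3** If $b$ is the unique maximizer of $\mu_{-x}$, then $P_\delta(F_b\cup F_x)\to1$ for each fixed $\delta\ge0$.

*Proof:* By Lemma 1 with horizon $m$, any alternative measured before time $m$ has deficit at most $C\sqrt{\log a}$.

First let $y\notin\{x,b\}$. Fix noise sequences obeying the strong law, so that all robust values are bounded uniformly in $N$. Suppose that, along a subsequence of $N$, $y$ is measured before time $m$ while its count is $\lfloor a\rfloor$. At that moment $\nu_b\le\nu_y\le C/a$, so by (6) the count of $b$ diverges with $N$. Hence $v_b-v_y\to\mu_b-\mu_y>0$ and $z_y\ge ca$, a contradiction. Thus $P_\delta(N_y^m\le a)\to1$.

It remains to show that $x$ or $b$ is stopped by count $2a$. Fix an integer $\kappa\ge1$ and set
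$$j_i=\lfloor a^{2i/(2\kappa+1)}\rfloor,\qquad \ell_i=\lfloor a^{(2i+1)/(2\kappa+1)}\rfloor,\qquad 0\le i\le\kappa.$$
Let $\mathscr G_k$ be generated by the first $k$ outputs of $x$ and of $b$, and all outputs of the other alternatives. For $i\ge1$, write $j=j_i$. Let $w$ be whichever of $x,b$ first reaches count $j$, and let $w'$ be the other. Then $w$ is $\mathscr G_j$-measurable. Define $E_i\in\mathscr G_{\ell_i}$ by the conditions
$$S_w(k)\ge-3k/\sqrt j\quad(j\le k\le\ell_i),\qquad S_{w'}(2j)\le-(2\alpha+10)\sqrt j.$$

With probability tending to one, $|S_x(\ell_{i-1})|$ and $|S_b(\ell_{i-1})|$ are at most $\sqrt j/2$. On that event, given $\mathscr G_{\ell_{i-1}}$, both $|S_x(j)|$ and $|S_b(j)|$ are at most $\sqrt j$ with probability at least $P(|Z|\le1/2)^2$. On the latter event, (7) and the independence of the two walks give
$$P_\delta(E_i\mid\mathscr G_j)\ge(1-e^{-12})\,\Phi(-2\alpha-11).$$
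Successive conditioning shows that $E_1,\dots,E_\kappa$ all fail with probability at most $(1-c)^\kappa+o(1)$, where $c$ depends only on $\alpha$.

By (7), with probability tending to one, $S_x(k)$ and $S_b(k)$ exceed $-3k/\sqrt{j_i}$ for all $i\ge1$ and $k>\ell_i$. Suppose that this holds and $E_i$ occurs. Since $\delta/a=o(j^{-1/2})$, (3) gives
$$\inf_{k\ge j}v_w(k)\ge\mu_b-\frac{\alpha+3+o(1)}{\sqrt j},\qquad v_{w'}(2j)\le\mu_b-\frac{\alpha+5-o(1)}{\sqrt j}.$$
Whenever $w'$ has count $2j$, $w$ has count at least $j$, so the deficit of $w'$ is at least $\sqrt j$. This exceeds $C\sqrt{\log a}$, and therefore $N_{w'}^m\le2j\le2a$. Let $N\to\infty$ and then $\kappa\to\infty$. □

If the worse alternative takes over, the outcome depends on whether the deficit of the better one ever reaches $a$. For a standard Brownian motion $B$, define
$$Y_\alpha=\sup_{u\ge0}\big(B(u)+\alpha\sqrt u-u\big).$$
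This variable has an exponential tail, because $\alpha\sqrt u\le(\alpha^2+u)/2$.

**Lemma 4** Let $\mu_{-x}$ have distinct components and maximizer $b$. Fix $\delta>0$ with $P(Y_\alpha=\delta)=0$, and put $q_N=P_0(F_b)$. Then
$$P_\delta(J=b)\le q_NP(Y_\alpha>\delta)+o(1),\qquad P_\delta(I^N\ne x)\ge q_NP(Y_\alpha>\delta)-o(1).$$

*Proof:* For large $N$, $\mu$ is regular, and we may disregard $A_N^c$. The event $F_b$ is determined by the first $k_0=\lfloor2a\rfloor$ outputs of $x$ and the outputs of the other alternatives. The laws of these data under $P_0$ and $P_\delta$ have Kullback–Leibler divergence at most $\delta^2/a$. By Pinsker's inequality, $P_\delta(F_b)=q_N+o(1)$.

For $k\ge k_0$, realize the remaining noise as $S_x(k)-S_x(k_0)=-aB((k-k_0)/a^2)$. Here $B$ is the same for all $N$ and is independent of those data, hence of $F_b$. Let $H(u)=B(u)+\alpha\sqrt u-\delta u$. Since $\max_{k\le k_0}|S_x(k)|=O_P(\sqrt a)$, (10) and the continuity of $B$ give, for each $T$,
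$$\max_{k\le Ta^2}\big|h_{xb}(k)/a-H(k/a^2)\big|\to0\quad\text{in probability}.\tag{12}$$
The inequality $H(1/u)>1$ is equivalent to $uB(1/u)+\alpha\sqrt u-u>\delta$, and $uB(1/u)$ is a Brownian motion. As $H$ attains its supremum,
$$P(\sup H>1)=P(\sup H\ge1)=P(Y_\alpha>\delta).$$

For the first claim, Lemma 2 shows that $J=b$ implies $h_{xb}(k)\ge a-4$ at $k=N_x^{n^*}$. Take $T\ge4\alpha^2/\delta^2$. If $k\ge Ta^2$, then (10) gives $-S_x(k)/k\ge\delta/(2a)$. By (7), this has probability at most $4/(T\delta^2)$.

If instead $k<Ta^2$, then $F_x$ fails, because $n^*\ge m$ and $F_x$ implies $N_x^m\ge m-2aM$. Lemma 3, (12) and independence now give, for every $\eta>0$,
$$P_\delta(J=b)\le q_NP(\sup H\ge1-\eta)+4/(T\delta^2)+o(1).$$
Letting $\eta\downarrow0$ and $T\to\infty$ proves the first claim.

For the second claim, the strong Markov property shows that $H$ exceeds $1$ immediately after first reaching it. So almost surely on $\{\sup H>1\}$ there are times $0<u_1<u_2$, depending only on $B$, such that
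$$\max_{[0,u_1]}H<1,\qquad\min_{[u_1,u_2]}H>\tfrac12,\qquad H(u_2)>1.$$
We argue on $F_b\cap\{\sup H>1\}$, discarding events of vanishing probability. Since $N_b^m\ge m/2$, (3) and (7) give $\sup_{n\ge m}|v_b^n-\mu_b|=O_P(a^{-3/2})$. Put $k_2=\lfloor u_2a^2\rfloor$. Uniformly over $n\ge m$ with $N_x^n\le k_2$,
$$z_x^n\ge h_{xb}(N_x^n)-O_P(\sqrt a).\tag{13}$$

Alternative $x$ can reach count $k_2$ only after time $m$. By (12) and (13), its deficit at that count exceeds $a+\alpha+1$. Lemma 1 gives $N_x^N\le k_2$, so $J\ne x$. Lemma 2 then gives $h_{xb}(N_x^{n^*})\ge h_{xJ}(N_x^{n^*})\ge a-4$, and (12) forces $N_x^{n^*}>u_1a^2$.

Thus $N_x^N/a^2\in[u_1,u_2]$. By (12) and (13), $z_x^N>0$, so $I^N\ne x$. The event $F_b\cap\{\sup H>1\}$ has probability $q_NP(Y_\alpha>\delta)+o(1)$, which completes the proof. □

We do not know the probability $q_N$. It cancels when the two orderings of a near tie are added, and this yields our main result.

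**Theorem 3** In the model of Section 2, for every $\alpha>0$, RKG satisfies
$$\lim_{N\to\infty}R_N\log N=\lim_{N\to\infty}L_N\log N=\frac{\sigma_\varepsilon^2}{6}\,D\;\mathbb E[Y_\alpha^2]\in(0,\infty),$$
where
$$D=\sum_{x<y}\int_{\mathbb R}p_x(u)\,p_y(u)\prod_{w\ne x,y}P(\mu_w<u)\,du.$$

*Proof:* The alternative $J$ is determined by the data, and $V^N\ge\theta_J^N-\alpha\sqrt{M/N}$. Hence
$$L_N\le R_N\le\mathbb E\big[\max_x\mu_x-\mu_J\big]+\alpha\sqrt{M/N}.\tag{14}$$
The probability that $\mu$ is irregular or $A_N$ fails is $O(a^{-3})$. By Hölder's inequality, this event contributes $o(a^{-2})$ to the expectation.

Split the remainder according to the best alternative $x$ and the value $b\ne x$ of $J$, and substitute $\mu_x=\mu_b+\delta/a$. Multiplied by $a^2$, the term for $(x,b)$ is
$$\mathbb E\int_0^\infty\delta\,p_x(\mu_b+\delta/a)\,\mathbf 1\{x\text{ best},\ \mu\text{ regular}\}\,P_\delta(J=b,\,A_N)\,d\delta,\tag{15}$$
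where the expectation is over $\mu_{-x}$.

We need a dominating function. For regular $\mu$, the event $\{J=b\}\cap A_N$ implies $h_{xb}(k)\ge a-4$ for some $k$. In (10), use $|r_x|\le C\sqrt a$ and $\alpha\sqrt t\le\delta t/(2a)+\alpha^2a/(2\delta)$ to obtain
$$-S_x(k)\ge\Big(c-\frac{\alpha^2}{2\delta}\Big)a+\frac{\delta k}{2a},$$
with $c$ independent of $\mu$ and $\delta$. By (7), this happens for some $k$ with probability at most $e^{\alpha^2/2-c\delta}$. The integrand in (15) is therefore at most $C\delta e^{-c\delta}$.

Compare that integrand with
$$\delta\,p_x(\mu_b)\,\mathbf 1\{b\text{ maximizes }\mu_{-x}\}\,q_N\,P(Y_\alpha>\delta).\tag{16}$$
If $b$ does not maximize $\mu_{-x}$, both are eventually zero. Otherwise Lemma 4 shows that the positive part of their difference tends to zero almost everywhere. By dominated convergence, (15) is at most $\frac12\mathbb E[Y_\alpha^2]D_{xb}^N+o(1)$, where
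$$D_{xb}^N=\mathbb E\big[p_x(\mu_b)\,\mathbf 1\{b\text{ maximizes }\mu_{-x}\}\,q_N\big].$$

In the other direction, an incorrect selection costs at least the gap between the top two values. Thus
$$a^2L_N\ge\sum_{x\ne b}\mathbb E\int_0^\infty\delta\,p_x(\mu_b+\delta/a)\,\mathbf 1\{b\text{ maximizes }\mu_{-x}\}\,P_\delta(I^N\ne x)\,d\delta.$$
The positive part of (16) minus this integrand is at most $C\delta P(Y_\alpha>\delta)$, and it tends to zero almost everywhere by Lemma 4. Together with (14), this shows that both $a^2L_N$ and $a^2R_N$ equal
$$\tfrac12\,\mathbb E[Y_\alpha^2]\sum_{x\ne b}D_{xb}^N+o(1).$$

Finally, the pairs $(x,b)$ and $(b,x)$ involve the same tied law $P_0$, with $\mu_x=\mu_b=u$. Hence
$$D_{xb}^N+D_{bx}^N=\int p_x(u)p_b(u)\,\mathbb E\Big[\mathbf 1\{\mu_w<u\text{ for all }w\ne x,b\}\big(P_0(F_b)+P_0(F_x)\big)\Big]du.$$
The events $F_b$ and $F_x$ are disjoint for large $N$, so their probabilities sum to $1-o(1)$ by Lemma 3. Dominated convergence gives $\sum_{x\ne b}D_{xb}^N\to D$. Since $a^2=3\log N$, the result follows. □

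The constant stays away from zero as $\alpha\downarrow0$. Indeed, $Y_\alpha\ge Y_0$, and $Y_0$ is exponential with mean $1/2$, so $\mathbb E[Y_\alpha^2]\ge1/2$.

## 5 REALLOCATING THE SIMULATION BUDGET

The slow rate is caused by looking only one replication ahead. In risk-neutral R&S, Frazier and Powell (2010) proposed valuing a batch of replications and dividing by its size. We apply their idea with one particular batch, namely the one that would halve $\sigma_x^n$.

This batch has size $3\sigma_\varepsilon^2/(\sigma_x^n)^2$, treated as a real number. Its expected effect on $V^n$ is $\sigma_x^n\psi(g_x^n/\sigma_x^n)$, where
$$\psi(z)=\frac{\sqrt3}2\,f\Big(\frac{\alpha-2z}{\sqrt3}\Big)-(-z)^+.$$
At each step, the *halving policy* takes a single replication of
$$\arg\max_x\ (\sigma_x^n)^3\,\psi(g_x^n/\sigma_x^n).$$
It is as easy to compute as RKG and does not use $N$.

**Theorem 4** In the model of Section 2, there are $c,C>0$, depending on $M$, $\alpha$, $\sigma_\varepsilon$ and the prior, such that the following hold for all large $N$.

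(a) Every policy, even one that knows $N$, has $L_N\ge c/N$ and $R_N\ge\alpha\sigma_\varepsilon/\sqrt N+c/N$.

(b) The halving policy has $L_N\le C/N$ and $R_N\le\alpha\sigma_\varepsilon/\sqrt N+C/N$.

The halving policy also measures every alternative infinitely often, almost surely.

*Proof:* Let $\bar N=N+\max_xt_x(0)$. By (1), every policy satisfies
$$R_N\ge L_N+\alpha/\sqrt{\bar N}=L_N+\alpha/\sqrt N-O(N^{-3/2}).\tag{17}$$

For (a), revealing $N$ outputs of every alternative can only help, so $L_N\ge\mathbb E[\max_x\mu_x-\max_x\theta_x(N)]$. Given these outputs, the conditional expectation of this difference is nonnegative. The $\theta_x(N)$ are independent normal variables whose laws converge to the priors. With probability at least $c/\sqrt N$, the two largest are within $1/\sqrt N$ of each other. Their posterior standard deviations are of order $1/\sqrt N$, so on that event the conditional expectation is at least $c/\sqrt N$. With (17), this proves (a).

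For (b), we show that the policy respects a boundary of the type in Lai (1987). We then bound the overshoot by peeling, as in Audibert and Bubeck (2009). We have $0<\psi\le\psi(0)$ everywhere and $\psi\ge\alpha/2$ on $(-\infty,0]$. By (5),
$$\psi(z)\ge c\,\phi\big(2z/\sqrt3+2\big)\quad(z\ge0),\qquad\psi(z)\le\phi\big((2z-\alpha)/\sqrt3\big)\quad(z\ge\alpha/2).$$

Suppose that $y$ is measured at a time $n<N$, when its count is $k$ and its precision is $t=t_y(k)$. Its index is at least that of a leader, and hence at least $\frac\alpha2\bar N^{-3/2}$. The upper bound on $\psi$ gives
$$V^n-v_y^n\le C\beta(t),\qquad\beta(t):=\sqrt{\log(e\bar N/t)/t}.\tag{18}$$
Let $x\ne y$ have precision $t'$ at that time. Comparing its index with that of $y$ gives $\psi(g_x^n\sqrt{t'})\le\psi(0)(t'/t)^{3/2}$. Therefore, for a constant $C_1$,
$$V^n\ge\theta_x^n+\frac{\frac32\sqrt{\log^+(t/t')}-C_1}{\sqrt{t'}}.\tag{19}$$
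If $x$ is not a leader, (19) follows from the lower bound on $\psi$ and from $g_x^n\ge0$. If $x$ is a leader, then $t/t'$ is bounded, and it suffices to enlarge $C_1$.

Let $e_x(i)=\mu_x-\theta_x(i)$, and define
$$U_x(t)=\sup_{i\ge0}\Bigg(e_x(i)-\frac{\frac32\sqrt{\log^+(t/t_x(i))}-C_1}{\sqrt{t_x(i)}}\Bigg)^+.$$
By (18) and (19), for each fixed $k<N$ and $t=t_y(k)$,
$$N_y^N>k\quad\Longrightarrow\quad\mu_x-\mu_y\le U_x(t)+|e_y(k)|+C\beta(t).\tag{20}$$

Under the prior, $e_x$ is a centered Gaussian process with covariance $\min\{1/t_x(i),1/t_x(i')\}$. By Brownian scaling, $\sqrt t\,U_x(t)$ is stochastically dominated by
$$U=\sup_{u>0}\Big(B(u)-\sqrt u\,\big(\tfrac32\sqrt{\log^+u}-C_1\big)\Big)^+.$$
We claim that $\mathbb EU^2<\infty$. A bounded range of $u$ makes a finite contribution. For $l\ge0$, the reflection principle gives
$$\mathbb E\Big[\big((\max_{[0,T]}B-l)^+\big)^2\Big]\le2Te^{-l^2/(2T)}.$$
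Fix $1<\rho<9/8$. For large $i$, the range $[\rho^i,\rho^{i+1}]$ therefore contributes at most $\rho^{\,i(1-9/(8\rho)+o(1))}$, which is summable. This proves the claim. Each of the three terms on the right of (20) thus has second moment at most $C\beta(t)^2$.

Let $X$ be any one of these terms. Either $(\mu_x,X)$ is independent of $\mu_y$, or $(\mu_y,X)$ is independent of $\mu_x$. Because the prior densities are bounded,
$$\mathbb E\big[(\mu_x-\mu_y)^j\,\mathbf 1\{0<\mu_x-\mu_y\le3X\}\big]\le C\,\mathbb EX^{j+1},\qquad j=0,1.$$
Let $x^*$ be the best alternative. Summing over $x$ and the three terms gives
$$P(N_y^N>k,\ y\ne x^*)\le C\beta(t),\qquad\mathbb E\big[(\mu_{x^*}-\mu_y)\mathbf 1\{N_y^N>k\}\big]\le C\beta(t)^2.\tag{21}$$

Again let $J$ be the most measured alternative. The second bound in (21), with $k=\lceil N/M\rceil-1$, gives $\mathbb E[\mu_{x^*}-\mu_J]\le C/N$. The function $\beta$ is decreasing, with $\int_0^{\bar N}\beta(t)\,dt=C\sqrt{\bar N}$. Summing the first bound over $y$ and $k<N$ therefore gives
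$$\mathbb E[N-N_J^N]\le\mathbb E[N-N_{x^*}^N]\le C\sqrt N.$$
Since $N_J^N\ge N/M$, we have $\sigma_J^N\le N^{-1/2}+C(N-N_J^N)N^{-3/2}$. Hence
$$R_N\le\mathbb E[\mu_{x^*}-\mu_J]+\alpha\,\mathbb E\sigma_J^N\le\alpha/\sqrt N+C/N.$$
The bound on $L_N$ follows from (17).

For the last statement, the robust values are almost surely bounded, and $\psi$ is positive and continuous. An alternative measured finitely often would keep an index bounded away from zero. The index of an alternative measured infinitely often tends to zero, so the two kinds cannot coexist. □

## 6 NUMERICAL EXAMPLES

Table 1 evaluates the leading terms of our results. It contains no simulation output and does not assess the remainders at these budgets. We take two alternatives with standard normal priors, $\sigma_\varepsilon=1$ and $\alpha=2$, so that $D=1/(2\sqrt\pi)$. Setting $u=1$ in the definition of $Y_2$ shows that $\mathbb EY_2\ge1$. The constant in Theorem 3 is therefore at least $0.047$.

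Table 1: Leading terms for two alternatives.

| $N$ | RKG replications of the inferior alternative (gap 1) | $R_N$ under RKG, at least | $R_N$ under halving |
|---|---|---|---|
| $10^6$ | 6.4 | $3.4\times10^{-3}$ | $2.0\times10^{-3}$ |
| $10^9$ | 7.9 | $2.2\times10^{-3}$ | $6.3\times10^{-5}$ |
| $10^{12}$ | 9.1 | $1.7\times10^{-3}$ | $2.0\times10^{-6}$ |

To cut its robust loss in half, RKG must asymptotically square its budget. The halving policy needs only to quadruple it.

## 7 CONCLUSION

We have sharpened the consistency theorem for RKG into an exact sampling law. For independent priors and a common known noise variance, we have also found its exact error exponent and Bayesian loss. In that model, RKG loses order $1/\log N$ on its own objective. The optimal loss is $\alpha\sigma_\varepsilon/\sqrt N+\Theta(1/N)$, and the halving policy attains this expansion.

Two questions remain open. We have not identified the optimal coefficient of $1/N$, and we have not extended Theorems 2–4 to correlated priors or unequal noise variances.
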